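# A SHORT PROOF OF PEARSALL'S SUFFICIENT CONDITIONS FOR CONSTRAINED MIN-MAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pearsall gave sufficient conditions for a solution of a constrained min-max problem in which the maximizing player mixes finitely many tactics and has concave payoffs, linear resource use and positive resource stocks. We prove his theorem with no minimax, duality or separation theorem and no compactness argument. The resources are priced one at a time, each price being an explicit infimum of ratios. Two of the six original assumptions are not needed. The version for differentiable quasi-convex functions is then derived directly, with derivatives read as two-sided in one of its cases.

## CONTENTS

I. Introduction
II. The Problem and Its Assumptions
III. Proof of the Sufficient Conditions
IV. The Case of Differentiable Quasi-Convex Functions
V. Concluding Remarks

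## I. INTRODUCTION

In a constrained min-max problem a defender commits a limited budget, and an attacker, having seen the result, spends limited resources of his own to do the most damage. Danskin [5] treats the general theory. Everett [6] and Pugh [11] proposed replacing the budgets by prices, but the strategies so obtained need not be optimal. Building on Owen [9], Pearsall [10] found conditions under which they are optimal, provided the attacker may randomize among tactics. That sufficiency theorem is the main result of [10] and the foundation of its computational method.

Pearsall's demonstration takes about ten typed pages and calls on three outside results: the Saddle-Point Theorem, the Min-Max Theorem (applied to a truncated set of prices), and Rockafellar's duality theorem [12]. I know of no later simplification. The shortest route through standard material would use Slater's multiplier theorem [14], but that theorem contains the whole difficulty. Its usual proof builds a convex set of attainable payoffs and resource uses, invokes the separating hyperplane theorem, checks the signs of the normal, and excludes a vertical hyperplane; see Fan, Glicksberg and Hoffman [7] and Border [4].

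Two observations make all of this unnecessary. First, the probabilities of the tactics can be held fixed when the defender changes his strategy, so there is no minimum and maximum over probabilities to interchange. Second, a single resource constraint can be traded for a price by averaging two strategies, and the trade can be repeated until no constraint remains.

The averaging step adapts the slope comparison in the one-dimensional step of the Hahn-Banach theorem, which goes back to Helly [8]. Simons [13] develops the connection between that theorem and multipliers. Induction on the constraints is familiar from proofs of Farkas' lemma such as Bartl's [2]. The closest work I know is that of Basu, Martin and Ryan [3, Theorem 5.2], who obtain Slater's theorem from a theory of Fourier-Motzkin elimination for semi-infinite linear programs. I claim neither these devices nor the existence of multipliers as new. The contribution is the short, complete proof of Pearsall's theorem.

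Section II states the problem. Section III contains the main theorem and its entire proof. Section IV deduces the differentiable conditions, and Section V considers some objections.

## II. THE PROBLEM AND ITS ASSUMPTIONS

Vectors are rows, a prime denotes the transpose, and vector inequalities hold element by element. The minimizing player chooses $Y$ in a set $T$. We call $Y$ *feasible* if also $B(Y)\le b$.

The maximizing player has tactics $j=1,\dots,n$ and resource stocks $c=(c_1,\dots,c_m)$. He chooses strategies $X=(X_1,\dots,X_n)$, one for each tactic, and a probability vector $\mu$. Tactic $j$ pays $H_j(X_j,Y)$. The assumptions of [10] are:

1. Each $X_j$ ranges over the nonnegative orthant of a Euclidean space.
2. Tactic $j$ uses resources $X_jA_j$, where $A_j$ is a real matrix.
3. Each system $X_j\ge0$, $X_jA_j\le c$ is solvable.
4. For feasible $Y$, each $H_j(\cdot,Y)$ is finite and concave.
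5. For feasible $Y$, each function
$$H_j^*(V,Y)=\sup_{X_j\ge0}\{H_j(X_j,Y)-VA_j'X_j'\}$$
is continuous in $V\ge0$.
6. $c>0$.

We shall not use Assumptions 3 and 5. In particular $H_j^*$ may equal $+\infty$, with the convention $0\cdot\infty=0$.

Call $(X,\mu)$ *feasible* if $X\ge0$, $\mu$ is a probability vector, and $\sum_j\mu_jX_jA_j\le c$. A triple $(X^0,\mu^0,Y^0)$, with payoff $v=\sum_j\mu_j^0H_j(X_j^0,Y^0)$, is a *solution* if three Statements hold:

1. $(X^0,\mu^0)$ and $Y^0$ are feasible.
2. $\sum_j\mu_jH_j(X_j,Y^0)\le v$ for every feasible $(X,\mu)$.
3. $v\le\sup\{\sum_j\mu_jH_j(X_j,Y)\mid (X,\mu)\text{ feasible}\}$ for every feasible $Y$.

## III. PROOF OF THE SUFFICIENT CONDITIONS

For a fixed probability vector $\mu^0$, write the expected payoff and the unspent resources as
$$F(X,Y)=\sum_j\mu_j^0H_j(X_j,Y),\qquad s(X)=c-\sum_j\mu_j^0X_jA_j,$$
and put $\Phi(V,Y)=\sum_j\mu_j^0H_j^*(V,Y)+Vc'$. Since the $X_j$ vary independently,
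$$\Phi(V,Y)=\sup_{X\ge0}\{F(X,Y)+Vs(X)'\}.\tag{1}$$
With $h_j=H_j(X_j^0,Y^0)-V^0A_j'X_j^{0\prime}$, Pearsall's Conditions read:

- **1.** $X^0\ge0$, $\mu^0$ is a probability vector, $Y^0\in T$, and $V^0\ge0$.
- **2a.** $H_j(X_j,Y^0)-V^0A_j'X_j'\le h_j$ for all $j$ and all $X_j\ge0$.
- **2b.** $\sum_j\mu_jh_j\le\sum_j\mu_j^0h_j$ for all probability vectors $\mu$.
- **2c.** $V^0s(X^0)'\le Vs(X^0)'$ for all $V\ge0$.
- **3a.** $\Phi(V^0,Y^0)\le\Phi(V,Y)$ for all $V\ge0$ and all feasible $Y$.
- **3b.** $B(Y^0)\le b$.

**Theorem.** *Under Assumptions 1, 2, 4 and 6, these Conditions imply that $(X^0,\mu^0,Y^0)$ is a solution.*

Statements 1 and 2 are routine. In Condition 2c, take $V$ to be $V^0$ plus a unit vector, and then take $V=0$. This gives
$$s(X^0)\ge0,\qquad V^0s(X^0)'=0.\tag{2}$$
With Conditions 1 and 3b, Statement 1 follows. Condition 2a says that $H_j^*(V^0,Y^0)=h_j$, so by (2),
$$\Phi(V^0,Y^0)=\sum_j\mu_j^0h_j+V^0c'=v.\tag{3}$$
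For feasible $(X,\mu)$, Conditions 2a and 2b now give Statement 2:
$$\sum_j\mu_jH_j(X_j,Y^0)\le\sum_j\mu_jh_j+V^0c'\le v.$$

For Statement 3 we need to trade one constraint for a price.

**Lemma.** *Let $f$ and $g$ be real concave functions on a convex set $K$, with $g>0$ somewhere, and let $p$ be real. If $f\le p$ wherever $g\ge0$, then $f+\lambda g\le p$ throughout $K$ for some $\lambda\ge0$.*

*Proof.* Put
$$\lambda=\inf\left\{\frac{p-f(x)}{g(x)}\;\middle|\;x\in K,\ g(x)>0\right\},$$
which is finite and nonnegative. Where $g>0$, the conclusion holds by definition. Suppose $g(z)\le0$, and take any $x$ with $g(x)>0$. Average $z$ and $x$ with weights proportional to $g(x)$ and $-g(z)$. At this average $g\ge0$ by concavity, and hence $f\le p$. Concavity of $f$ then gives $g(x)[f(z)-p]-g(z)[f(x)-p]\le0$, that is,
$$f(z)+\frac{p-f(x)}{g(x)}\,g(z)\le p.$$
Let the ratio approach $\lambda$. ∎

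To apply the Lemma, fix a feasible $Y$ and set
$$K_i=\{X\ge0\mid s_k(X)\ge0\text{ for }1\le k\le i\},\qquad p=\sup_{X\in K_m}F(X,Y).$$
The sets $K_0,\dots,K_m$ are convex, and they contain $0$ because $s(0)=c>0$. Since $(X,\mu^0)$ is feasible for $X\in K_m$, it suffices to show that $v\le p$. We may suppose that $p$ is finite.

We choose $V_m,\dots,V_1\ge0$ in turn so that, for $i=m,\dots,0$,
$$F(X,Y)+\sum_{k>i}V_ks_k(X)\le p\qquad\text{for all }X\in K_i.$$
For $i=m$ this is the definition of $p$. To pass from $i$ to $i-1$, use the Lemma on $K_{i-1}$, with the left side as $f$ and $s_i$ as $g$, and put $V_i=\lambda$. At $i=0$ the inequality says, by (1), that $\Phi(V,Y)\le p$. By (3) and Condition 3a,
$$v=\Phi(V^0,Y^0)\le\Phi(V,Y)\le p.$$
This proves Statement 3, and the Theorem. ∎

## IV. THE CASE OF DIFFERENTIABLE QUASI-CONVEX FUNCTIONS

Pearsall also gives a first-order form of the Conditions, which he reduces to the preceding form by citing Arrow and Enthoven [1]. Section III does not depend on this reduction. We include it, with a direct proof of what is needed from [1], so that no step rests on a citation. The additional assumptions are:

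7. $T$ is the nonnegative orthant of a Euclidean space.
8. Each $H_j$ is differentiable in $(X_j,Y)\ge0$.
9. Each $H_j^*$ is differentiable in $(V,Y)\ge0$.
10. Each element of $B$ is differentiable and quasi-convex.

Let $q=\nabla_YF(X^0,Y^0)$. Conditions 1 and 2c are retained, a vector $W^0\ge0$ is introduced, and the other Conditions become:

- **2a′.** $\nabla_{X_j}H_j(X_j^0,Y^0)\le V^0A_j'$, with equality in the elements where $X_j^0$ is positive.
- **2b′.** $h_j\le\sum_i\mu_i^0h_i$ for all $j$, with equality if $\mu_j^0>0$.
- **3a′.** $q+\sum_iW_i^0\nabla B_i(Y^0)\ge0$, with equality in the elements where $Y^0$ is positive.
- **3b′.** $W^0[B(Y^0)-b]'\ge W[B(Y^0)-b]'$ for all $W\ge0$.
- **4.** Either $\Phi$ is convex, or it is quasi-convex and one of the following holds:
  - a. $s(X^0)\ne0$.
  - b. Some $q_k>0$.
  - c. Some $q_k<0$, and $\bar Y_k>0$ for some feasible $\bar Y$.
  - d. Some $q_k\ne0$, and the $H_j^*$ are twice differentiable in a neighborhood of $(V^0,Y^0)$.

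Derivatives on the boundary of an orthant may be one-sided, with one exception. In case d we read differentiability in $Y_k$ in the ordinary two-sided sense, so that $H_j$ and its supremum $H_j^*$ are defined on both sides of $Y_k^0$. This is automatic if $Y_k^0>0$. It serves only to ensure that $\partial\Phi/\partial Y_k=q_k$ at $(V^0,Y^0)$, an identity that [10] uses in every case.

**Corollary.** *Under Assumptions 1, 2, 4 and 6 through 10, and with this reading of case d, the first-order Conditions imply that $(X^0,\mu^0,Y^0)$ is a solution.*

*Proof.* As in (2), Condition 3b′ gives $B(Y^0)\le b$, with $B_i(Y^0)=b_i$ whenever $W_i^0>0$. Condition 2a′ gives 2a because a concave function lies below its tangent planes. Averaging 2b′ gives 2b. Only 3a remains.

Write $Z=(V,Y)$, $Z^0=(V^0,Y^0)$ and $D=\{Z\ge0\mid B(Y)\le b\}$. Put $\gamma=\nabla\Phi(Z^0)$ and $\ell=(s(X^0),q)$. By (1) and Condition 2a, the function
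$$\Phi(V,Y)-F(X^0,Y)-Vs(X^0)'\tag{4}$$
is nonnegative and vanishes at $Z^0$. Its gradient there is $\gamma-\ell$, so
$$\ell(Z-Z^0)'\le\gamma(Z-Z^0)'\qquad\text{for }Z\ge0.\tag{5}$$
If $Y$ is feasible and $W_i^0>0$, quasi-convexity keeps $B_i$ at or below $B_i(Y^0)$ on the segment from $Y^0$ to $Y$. Hence $\nabla B_i(Y^0)(Y-Y^0)'\le0$, and Condition 3a′ yields $q(Y-Y^0)'\ge0$. Adding Condition 2c,
$$0\le\ell(Z-Z^0)'\qquad\text{for }Z\in D.\tag{6}$$
If $\Phi$ is convex, (5) and (6) give Condition 3a at once.

Now let $\Phi$ be quasi-convex, and suppose that $\Phi(Z^1)<\Phi(Z^0)$ for some $Z^1\in D$. For any $Z\ge0$ and small $t>0$, continuity gives $\Phi((1-t)Z^1+tZ)<\Phi(Z^0)$. By quasi-convexity,
$$(1-t)\gamma(Z^1-Z^0)'+t\gamma(Z-Z^0)'\le0.$$
The first term is nonnegative by (5) and (6). Therefore
$$\ell(Z-Z^0)'\le\gamma(Z-Z^0)'\le0\quad\text{for }Z\ge0,\text{ with equalities on }D.\tag{7}$$
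In particular $\ell\le0$. Since $s(X^0)\ge0$, this excludes cases a and b. Let $e$ be the unit vector for the coordinate $Y_k$. In case c, the point $Z=(V^0,\bar Y)-\bar Y_ke\ge0$ has $\ell(Z-Z^0)'=-\bar Y_kq_k>0$, contrary to (7).

In case d we have $q_k<0$. Also $\gamma e'=q_k$, because (4) has a two-sided minimum in $Y_k$. For $0\le u\le1$ and $t\ge0$ define
$$\varphi(u,t)=\Phi(Z^0+u(Z^1-Z^0)+te).$$
Then $\varphi_t(0,0)=q_k$, and $\varphi_u(0,0)=0$ by (7). Let $\sigma<1$ be the largest $u$ with $\varphi(u,0)\ge\varphi(0,0)$, and fix $r\in(\sigma,1]$. For small $t\ge0$ we have $\varphi(r,0)<\varphi(0,t)$, so quasi-convexity gives
$$\varphi(u,(1-u/r)t)\le\varphi(0,t)\qquad\text{for }0\le u\le r.\tag{8}$$

If $\sigma>0$, put $u=\sigma$. Then (8) is an equality at $t=0$, and differentiating there gives
$$(1-\sigma/r)\varphi_t(\sigma,0)\le q_k.$$

If $\sigma=0$, differentiate (8) at $u=0$, where it is an equality, to get $r\varphi_u(0,t)\le t\varphi_t(0,t)$. Divide by $t$ and let $t\downarrow0$. Twice differentiability gives
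$$r\varphi_{ut}(0,0)\le q_k.$$

In either event, letting $r\downarrow\sigma$ yields $0\le q_k$, a contradiction. Thus Condition 3a holds and the Theorem applies. ∎

Pearsall's double multiplier method fixes $V^0$ and $W^0$, solves Conditions 1, 2a′, 2b′ and 3a′, and then sets $c=\sum_j\mu_j^0X_j^0A_j$ and $b=B(Y^0)$. Conditions 2c and 3b′ then read $0=0$. The Corollary therefore justifies the method whenever its assumptions, including $c>0$, and Condition 4 hold.

## V. CONCLUDING REMARKS

Three objections might be raised to the proof in Section III:

1. It still constructs multipliers, and a simpler proof might avoid duality altogether.
2. Holding the probabilities fixed might lose part of the theorem.
3. Its brevity might depend on the linearity of resource use.

They can be answered in order.

1. The theorem contains the absence of a duality gap as a special case. Take one tactic, a matrix $A\ge0$, and two feasible defenses $Y=0,1$. Let $H(X,1)=f(X)$ be any function satisfying Assumptions 4 and 5, and let $H(X,0)$ be the constant $d=\inf_{V\ge0}\Phi(V,1)$. The Conditions hold at $X^0=0$, $V^0=0$, $Y^0=0$, and Statement 3 asserts that $d\le\sup\{f(X)\mid X\ge0,\ XA\le c\}$. Every proof must therefore supply this fact. Here it costs one infimum and one average, repeated for each resource.

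2. The conclusion is in fact stronger. Against every feasible defense, the attacker can secure at least $v-\varepsilon$, for any $\varepsilon>0$, with the same probabilities $\mu^0$. Only his strategies within the tactics need respond to the defense.

3. The Lemma requires only concavity of $g$. Let $X_j$ range over a convex subset $S_j$ of any real vector space, with finite concave payoffs, and replace $X_jA_j$ by a vector $C_j(X_j)$ of real convex functions. Suppose that $\sum_j\mu_j^0C_j(\bar X_j)<c$ for some $\bar X_j\in S_j$. Section III then applies with $\bar X$ in place of $X=0$. Under these hypotheses this establishes the extension to general $S_j$ and $C_j$ suggested at the end of [10].

## REFERENCES

[1] Arrow, K. J. and A. C. Enthoven, "Quasi-Concave Programming," *Econometrica*, Vol. 29, pp. 779-800 (1961).

[2] Bartl, D., "A Very Short Algebraic Proof of the Farkas Lemma," *Mathematical Methods of Operations Research*, Vol. 75, pp. 101-104 (2012).

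[3] Basu, A., K. Martin and C. Ryan, "Projection: A Unified Approach to Semi-Infinite Linear Programs and Duality in Convex Programming," arXiv:1304.3030 (2013).

[4] Border, K. C., "Constrained Optima and Lagrangean Saddlepoints," Ec 181 lecture notes, Topic 10, California Institute of Technology (2019-2020).

[5] Danskin, J. M., *The Theory of Max-Min and its Application to Weapons Allocation Problems*, Springer-Verlag, New York (1967).

[6] Everett, H., "Generalized Lagrange Multiplier Method for Solving Problems of Optimum Allocation of Resources," *Operations Research*, Vol. 11, pp. 399-417 (1963).

[7] Fan, K., I. Glicksberg and A. J. Hoffman, "Systems of Inequalities Involving Convex Functions," *Proceedings of the American Mathematical Society*, Vol. 8, pp. 617-622 (1957).

[8] Helly, E., "Über lineare Funktionaloperationen," *Sitzungsberichte der Akademie der Wissenschaften in Wien*, Vol. 121, pp. 265-297 (1912).

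[9] Owen, G., "Minimization of Fatalities in a Nuclear Attack Model," *Operations Research*, Vol. 17, pp. 489-505 (1969).

[10] Pearsall, E. S., "A Lagrange Multiplier Method for Certain Constrained Min-Max Problems," Paper P-745, Institute for Defense Analyses (1971). A journal version appeared in *Operations Research*, Vol. 24, No. 1 (1976). All comparisons here are with the 1971 report.

[11] Pugh, G., "Lagrange Multipliers and the Optimal Allocation of Defense Resources," *Operations Research*, Vol. 12, pp. 543-567 (1964).

[12] Rockafellar, R. T., "Duality Theorems for Convex Functions," *Bulletin of the American Mathematical Society*, Vol. 70, pp. 189-192 (1964).

[13] Simons, S., "The Hahn-Banach-Lagrange Theorem," *Optimization*, Vol. 56, pp. 149-169 (2007).

[14] Slater, M., "Lagrange Multipliers Revisited," Cowles Commission Discussion Paper, Mathematics 403 (1950).
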